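# One Controller for Every Delay: Uniform Realizability of Reactive Safety Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a safety specification with a symbolic delay $n$ can be realized by a controller that is not told the value of $n$. Our specifications have the form $\Box\psi$, with no initial formula, where $\psi$ uses the next operator and bounded operators with intervals $[jn+a,jn+b]$ of fixed length.

We prove that if some controller, with arbitrary memory, is correct for all multiples of some number, then a finite-state controller is correct for all multiples of a possibly different number. This property is EXPSPACE-complete, with constants in unary.

We then locate the border of decidability for controllers that must be correct for every $n$. The problem is NEXPTIME-complete if $\psi$ looks only one delay ahead, or if it has no constant offsets. It is undecidable as soon as $\psi$ may inspect the times $t$, $t+1$, $t+n$ and $t+2n$, even without an environment. In particular, no algorithm decides whether $\mathbb N$ can be coloured so as to avoid given patterns on adjacent pairs and on three-term arithmetic progressions.

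## 1 Introduction

Reactive synthesis turns a temporal specification into a controller that satisfies it against every environment. Specifications often contain large time bounds, and unfolding those bounds is expensive. Hermo, Lucio and Sánchez [10] give a tableau method for a safety fragment of LTL that can avoid the unfolding. Their tableau for $\Box(e\to\Box_{[0,2^{100}]}s)$ finishes after two states, and a controller for this formula has no need to know the number $2^{100}$. They leave as future work the acceleration of a branch towards the *lower* bound of an interval, that is, across a delay.

This suggests a question about the specifications themselves. When is there one controller that is correct whatever the delay is? Consider three formulas, in which the environment controls $e$ and the system controls $s$ and $g$:

$$\begin{aligned}
\psi_1(n)&= e\to\bigcirc^n s,\\
\psi_2(n)&= e\leftrightarrow\bigcirc^n s,\\
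\psi_3(n)&= (s\leftrightarrow\neg\bigcirc s)\wedge\big(e\to(s\leftrightarrow\bigcirc^n g)\big).
\end{aligned}$$

Every instance $\Box\psi_i(n)$ is realizable. For $\psi_1$, keeping $s$ true works for all $n$. For $\psi_2$, no controller works for two different delays. For $\psi_3$, alternating $s$ and setting $g=s$ works for all even $n$, but no controller works for both $n$ and $n+1$. So there are two natural requirements: one controller for all $n$, and one controller for all multiples of some number.

Let $\psi$ inspect the times $t+jn+i$ with $0\le j\le k$ and $0\le i\le c$. We classify both problems, for specifications $\Box\psi$ with unary constants.

| Fragment | All $n\ge1$, or all large $n$ | All multiples of some number |
|---|---|---|
| $k\ge1$, $c=0$ | NEXPTIME-complete; no memory needed | NEXPTIME-complete; no memory needed |
| $k=1$, $c\ge1$ | NEXPTIME-complete; finite memory suffices | EXPSPACE-complete; finite memory suffices |
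| $k\ge2$, $c\ge1$ | undecidable; may need infinite memory | EXPSPACE-complete; finite memory suffices |

The contributions behind this table are:

- A finite certificate, called a *cyclic covering*, that does not mention $n$. It exists exactly when some controller works for all multiples of some number. The proof that it captures controllers with infinite memory uses Szemerédi's theorem.
- Exact complexity bounds for the decidable cases.
- An encoding of tilings by rules on adjacent pairs and three-term progressions, with no distinguished origin. It gives undecidability both for arbitrary and for finite-state controllers.

**Related Work.** Heim and Dimitrova [9] handle large concrete bounds with countdown timers. Parametric LTL [2] has symbolic bounds, and Zimmermann [14] decides whether a game is won for all valuations. There the strategy may depend on the valuation, and the operators are monotone in their parameters, which a delay is not. Alur et al. [2] show that exact parametric delays make model checking undecidable in a logic with unbounded temporal operators. We know of no earlier study of a single controller for all delays.

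Presburger arithmetic with unary predicates is undecidable, already in its universal fragment [5, 11]. Those encodings refer to an origin, through constants or terms such as $2x$. Our rules are invariant under translation, so they have to create their own origin. The idea of doing this with last nonzero digits, and of placing a tile at each pair of valuations for two primes, goes back to Aanderaa and Lewis [1]. Greenfeld and Tao [8] use it in Sudoku puzzles whose rules inspect long lines. What is new here is that progressions of three terms suffice. Two terms do not, by our decidability result.

The Ramsey lemma that we need is a form of a theorem of Furstenberg and Weiss [7]. We prove it by the counting argument of Pach, Solymosi and Tardos [12].

**Outline of the paper.** Section 2 defines the problems. Section 3 introduces cyclic coverings and Section 4 the rules that encode tilings. Section 5 gives examples. Section 6 proves the main theorems, and Section 7 concludes.

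## 2 Safety Specifications with a Symbolic Delay

### 2.1 Delay Formulas

As in [10], variables are Boolean or of a finite enumerated type. They are divided into environment variables $\mathcal X$ and system variables $\mathcal Y$. Let $A$ and $B$ be the sets of valuations of $\mathcal X$ and of $\mathcal Y$. A trace is a sequence $\sigma_0\sigma_1\cdots$ over $A\times B$.

A *delay formula* is built from atoms with Boolean connectives, $\bigcirc$, $\Box_I$ and $\Diamond_I$. Here $I=[jn+a,jn+b]$, where $j$ and $a\le b$ are natural numbers written in unary and $n$ is a symbol. The formula $\Box_I\eta$ holds at time $t$ if $\eta$ holds at all times in $t+I$, and $\Diamond_I\eta$ holds if $\eta$ holds at one of them. We write $\bigcirc^{jn}$ for $\Box_{[jn,jn]}$.

The *order* $k$ and the *local depth* $c$ of a formula are defined inductively. Both are $0$ for atoms, and Boolean connectives take maxima. The operator $\bigcirc$ adds $1$ to $c$. An operator with interval $[jn+a,jn+b]$ adds $j$ to $k$ and $b$ to $c$.

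Let $Q=(A\times B)^{c+1}$ be the set of *windows*, and let $w_t=\sigma_t\cdots\sigma_{t+c}$. We can evaluate $\psi$ on any tuple of $k+1$ windows, in polynomial time, by reading an atom at offset $jn+i$ from letter $i$ of window $j$. This defines a relation $R\subseteq Q^{k+1}$, independent of $n$, such that

$$\psi(n)\text{ holds at time }t\iff (w_t,w_{t+n},\dots,w_{t+kn})\in R. \tag{1}$$

### 2.2 Controllers

A *controller* is a map $f:A^+\to B$. On input $a_0a_1\cdots$ it produces the trace $\sigma_t=(a_t,f(a_0\cdots a_t))$. It is *finite-state* if a Mealy machine computes it, and *memoryless* if one state suffices. It *serves* $n\ge1$ if all its traces satisfy $\Box\psi(n)$.

**Definition 1.** A delay formula is

- *uniformly realizable* if some controller serves every $n\ge1$;
- *eventually realizable* if some controller serves all sufficiently large $n$;
- *periodically realizable* if some controller serves all positive multiples of some $p\ge1$.

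Each property implies the next.

**Lemma 1.** The set of delays served by a finite-state controller is effectively ultimately periodic.

*Proof.* Consider the finite graph of reachable pairs (machine state, last complete window). By (1), the controller serves $n$ iff the windows of $v_0,\dots,v_k$ form a tuple in $R$ whenever each $v_j$ has a path of length $n$ to $v_{j+1}$. This depends only on the $n$-th Boolean power of the adjacency matrix. These powers are ultimately periodic. ∎

### 2.3 Tilings

A *tile system* consists of a finite set $\Theta$, relations $H,V\subseteq\Theta^2$, and tiles $\theta_0,\theta_1$. A tiling $T$ of a region of $\mathbb N^2$ has $(T(i,j),T(i+1,j))\in H$ and $(T(i,j),T(i,j+1))\in V$ wherever defined. We use the standard tiling problems below [4, 6], with $m$ in unary.

- **(T1)** Tiling $\mathbb N^2$ with $T(0,0)=\theta_0$ is $\Pi^0_1$-complete.
- **(T2)** Tiling some rectangle $[0,I]\times[0,J]$ with $T(0,0)=\theta_0$ and $T(I,J)=\theta_1$ is $\Sigma^0_1$-complete.
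- **(T3)** Tiling $[0,2^m)^2$ with $T(0,0)=\theta_0$ is NEXPTIME-complete.
- **(T4)** Tiling $[0,2^m)\times\mathbb N$, with the two outer columns restricted to given sets $\Theta_l$ and $\Theta_r$, is EXPSPACE-complete.

The usual corridor problem prescribes initial and accepting rows. To obtain (T4) from it, superimpose a $2^m$-bit counter that is incremented cyclically from row to row. Restart the simulated machine whenever the counter is zero, and require acceptance in the preceding row.

## 3 Cyclic Coverings

In [10], an $\mathcal X$-covering is a set of moves that contains an answer to every input. We arrange such sets in a cycle. We also require that the windows of one phase be compatible with each other across the delay. Write $w\cdot(a,b)$ for the window obtained from $w$ by appending $(a,b)$ and deleting the first letter.

**Definition 2.** A *cyclic covering* of length $p$ is a sequence $W_0,\dots,W_{p-1}$ of nonempty subsets of $Q$ such that, with indices modulo $p$:

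- **(C1)** for all $w\in W_i$ and $a\in A$ there is $b\in B$ with $w\cdot(a,b)\in W_{i+1}$;
- **(C2)** $W_i^{\,k+1}\subseteq R$.

The sets in a shortest cyclic covering are distinct, so its length is less than $2^{|Q|}$.

**Proposition 1.** A cyclic covering of length $p$ yields a controller with at most $p|Q|$ states that serves all positive multiples of $p$.

*Proof.* The states are the pairs $(i,w)$ with $w\in W_i$. Start at $(0,w)$ for any $w\in W_0$, regarded as a fictitious past, and answer each input by (C1). After $t+c+1$ steps the stored window is the real window $w_t$, so $w_t\in W_{t+c+1}$. If $p$ divides $n$, then $w_t,w_{t+n},\dots,w_{t+kn}$ lie in the same set. Now apply (C2) and (1). ∎

**Proposition 2.** If $c=0$ and a cyclic covering exists, then one of length $1$ exists, and a memoryless controller serves every $n\ge1$.

*Proof.* Windows are single letters. By (C1), for each $a$ the set $W_0$ contains some $(a,b_a)$. So $W_0$ alone is a cyclic covering, and the controller can always answer $a$ with $b_a$. ∎

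## 4 Rules on Three-Term Progressions

From a tile system we build a delay formula $\tau$ with no environment variables. A controller is then a single trace, and it is finite-state iff that trace is ultimately periodic.

Throughout, $q$ ranges over $\{5,7\}$, and a *unit* is a residue modulo $q^2$ not divisible by $q$. The variables are a tile $\theta\in\Theta$ and, for each $q$:

- a *clock* $\kappa_q\in\mathbb Z/q^2$;
- a *digit* $\chi_q$, which is either a unit or the symbol $*$;
- a Boolean *flag* $\ell_q$.

The *local rules* apply at every time $t$.

- **(L1)** $\kappa_q(t+1)=\kappa_q(t)+1$. If $\kappa_q(t)$ is a unit, then $\chi_q(t)=\kappa_q(t)$.
- **(L2)** If both clocks are units, then $\theta(t)=\theta_0$. If both flags hold, then $\theta(t)=\theta_1$.

A *progression* is a triple of distinct times $x,y,z$ with $x+z=2y$, increasing or decreasing. Its *step* is $|y-x|$. Let $u_1,u_2,u_3$ be the values of $\chi_q$ at $x,y,z$. When all three are units, the progression is

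- *$q$-level* if $u_1-2u_2+u_3\equiv0\pmod q$;
- *$q$-rising* if $u_1\equiv u_2\pmod q$ and $u_1+u_3\equiv2qu_2\pmod{q^2}$.

The *progression rules* are as follows.

- **(P1)** If $u_1,u_2,u_3$ are units, there are $\varepsilon_1,\varepsilon_2,\varepsilon_3\in\{0,1,q\}$, at least one equal to $1$, with
$$\varepsilon_1u_1-2\varepsilon_2u_2+\varepsilon_3u_3\equiv0\pmod{q^2}.$$
- **(P2)** If $u_2=*$ and $u_1,u_3$ are units with $u_1+u_3\not\equiv0\pmod{q^2}$, then $\ell_q(x)$ holds.
- **(P3)** If the progression is 5-rising and 7-level, then $(\theta(x),\theta(y))\in H$. If it is 7-rising and 5-level, then $(\theta(x),\theta(y))\in V$.

The formula $\tau(n)$ states the local rules at $t$, and the progression rules for $t,t+n,t+2n$ in both directions. It has order $2$ and local depth $1$. The formula $\tau_\infty(n)$ states in addition that neither digit is $*$.

**Lemma 2.** Let units $u_i$ and coefficients $\varepsilon_i$ be as in (P1).

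1. If $u_1-2u_2+u_3\equiv0\pmod q$, then $(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(1,1,1)$.
2. If $u_1+u_3$ is divisible by $q$ but not by $q^2$, and $u_1\not\equiv\pm2u_2\pmod q$, then $(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(1,q,1)$.

*Proof.* Those among $u_1,-2u_2,u_3$ whose coefficient is $1$ form a nonempty subsum that vanishes modulo $q$. It cannot be a single term. In case 1 it cannot have exactly two terms, since the third would then vanish.

In case 2, none of $u_1-2u_2$, $u_3-2u_2$ and $u_1-2u_2+u_3$ vanishes modulo $q$. So $\varepsilon_1=\varepsilon_3=1$ and $\varepsilon_2\ne1$. Finally $\varepsilon_2\neq0$, because $q^2\nmid u_1+u_3$. ∎

Since $q\ge5$, every $q$-rising progression meets the hypotheses of case 2. Write $\nu_q(t)$ for the exponent of $q$ in $t$.

**Proposition 3.** If the tile system is a positive instance of (T1), then some trace satisfies $\Box\tau_\infty(n)$ for all $n\ge1$. If it is a positive instance of (T2), then some periodic trace satisfies $\Box\tau(n)$ for all $n\ge1$.

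*Proof.* Let $T$ be the tiling. Let $J_5$ and $J_7$ be the indices of its last column and last row, both infinite in the first case. Number the times from $1$, and put:

- $\kappa_q(t)=t\bmod q^2$;
- $\chi_q(t)=t/q^{\nu_q(t)}\bmod q^2$ if $\nu_q(t)\le J_q$, and $\chi_q(t)=*$ otherwise;
- $\ell_q(t)$ iff $\nu_q(t)=J_q$;
- $\theta(t)=T(\nu_5(t),\nu_7(t))$ where this is defined, and $\theta(t)=\theta_0$ elsewhere.

In the first case $*$ never occurs. In the second, the trace has period $5^{J_5+2}7^{J_7+2}$. The local rules are immediate.

For (P1), divide $x-2y+z=0$ by $q^v$, where $v$ is the least of the three valuations. The coefficients are $q^{\nu_q(x)-v}$, $q^{\nu_q(y)-v}$ and $q^{\nu_q(z)-v}$, reduced modulo $q^2$. Applying Lemma 2 to these coefficients, a $q$-level progression has $\nu_q(y)=\nu_q(x)$, and a $q$-rising one has $\nu_q(y)=\nu_q(x)+1$. This gives (P3).

Under the premise of (P2), $x$ and $z$ have a common valuation $v\le J_q<\nu_q(y)$. Since $u_1+u_3\equiv2y/q^v$ is nonzero modulo $q^2$, we have $\nu_q(y)\le v+1$. Hence $v=J_q$, and $\ell_q(x)$ holds. ∎

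## 5 Examples

**Example 1.** For $\psi_1$, the letters in which $s$ holds form a cyclic covering of length $1$.

The formula $\psi_2$ has no cyclic covering. Each $W_i$ would contain letters with both values of $e$, and (C2) would make $s$ equal to both.

For $\psi_3$, take the windows in which $s$ alternates and $g=s$, and split them according to the first value of $s$. This is a cyclic covering of length $2$.

**Example 2.** Every instance of $\Box(s\leftrightarrow\neg\bigcirc^n s)$ is realized by flipping $s$ every $n$ steps. No trace satisfies the instances $n$ and $2n$ together.

The next two examples explain the two restrictions on our specifications.

**Example 3 (initial formulas).** An initial formula could make a system variable $o$ true at time $0$, while the conjunct $\bigcirc\neg o$ keeps it false afterwards. Let $\psi$ also say that, if $o$ holds, the tiles at offsets $n,2n$ are in $H$ and the tiles at offsets $n,3n$ are in $V$.

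A trace that serves all multiples of $p$ gives the tiling $T(i,j)=\theta(2^i3^jp)$ of $\mathbb N^2$. Conversely, a tiling gives the trace $\theta(t)=T(\nu_2(t),\nu_3(t))$, $t\ge1$, which serves every $n$. By Berger's theorem [3], even periodic realizability is undecidable once initial formulas are allowed.

**Example 4 (intervals of symbolic length).** For $n\ge2$ consider
$$\big(e\wedge\Box_{[1,n-1]}\neg e\wedge\bigcirc^ne\wedge\Box_{[n+1,2n]}\neg e\big)\to\big(\Box_{[n+1,2n-1]}\neg s\wedge\bigcirc^{2n}s\big).$$
One controller serves all these $n$. It raises $s$ when the time since the last $e$ equals the gap between the last two. But any controller for instance $n$ must count $n$ steps on constant input, so it needs at least $n$ states. Thus finite memory no longer suffices when interval lengths depend on $n$.

## 6 Correctness

We now prove the converses of Propositions 1 and 3, and derive the classification.

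### 6.1 Completeness of Cyclic Coverings

A controller with infinite memory need not be periodic on any input. We need to find equally spaced times at which it behaves in the same way, while the environment remains free to choose its inputs at each of those times.

We use Szemerédi's theorem [13]: for every $k$ and $\delta>0$, if $N$ is large enough, then every subset of $[0,N)$ with at least $\delta N$ elements contains an arithmetic progression of $k+1$ terms.

**Lemma 3 (after [7, 12]).** Let $D$ be a finite nonempty alphabet, let $D^*$ be coloured with finitely many colours, and let $k\ge0$. There are a colour $g$ and integers $t\ge0$, $h\ge1$ with the following property. For all $d_0,\dots,d_k\in D$ there is a word in which, for each $j\le k$, the prefix of length $t+jh$ has colour $g$ and is followed by the letter $d_j$.

*Proof.* For $|D|=1$, apply Szemerédi's theorem to a largest colour class in a long initial segment. So let $m=|D|\ge2$ and $\gamma=m/(m-1)$.

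Say that $Z\subseteq D^{<N}$ *shatters* $S\subseteq[0,N)$ if, for every choice of letters $(d_s)_{s\in S}$, there is $y\in D^N$ with $y_0\cdots y_{s-1}\in Z$ and $y_s=d_s$ for all $s\in S$. Put $\mathrm{wt}(Z)=\sum_{x\in Z}m^{-|x|}$. We claim that $Z$ shatters at least $\gamma^{\mathrm{wt}(Z)}$ sets.

We use induction on $N$. For $N=0$ the empty set is shattered. Otherwise let $Z_d=\{x:dx\in Z\}$, and let $F_d$ consist of the sets shattered by $Z_d$, shifted up by one. Every member of $\bigcup_dF_d$ is shattered by $Z$. Let $\mu$ be the mean of the weights $\mathrm{wt}(Z_d)$. By induction and convexity,
$$\frac1m\sum_d|F_d|\ge\gamma^\mu.$$

If $Z$ does not contain the empty word, then $\mathrm{wt}(Z)=\mu$, and the claim follows. If it does, then $\mathrm{wt}(Z)=\mu+1$, and $Z$ also shatters $\{0\}\cup S$ for every $S\in\bigcap_dF_d$. A set outside this intersection lies in at most $m-1$ of the families. A set inside it lies in $m\le2(m-1)$ of them. Hence
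$$\Big|\bigcup_dF_d\Big|+\Big|\bigcap_dF_d\Big|\ \ge\ \frac1{m-1}\sum_d|F_d|\ \ge\ \gamma^{\mu+1},$$
which proves the claim.

If there are $r$ colours, some colour class in $D^{<N}$ has weight at least $N/r$, and so shatters at least $\gamma^{N/r}$ sets. For a small enough $\delta>0$, depending only on $m$ and $r$, fewer than $\gamma^{N/r}$ subsets of $[0,N)$ have size below $\delta N$. So the class shatters a set of size at least $\delta N$. For large $N$ that set contains a progression $t,t+h,\dots,t+kh$. Subsets of shattered sets are shattered, and the lemma follows. ∎

**Theorem 1.** For every delay formula $\psi$, the following are equivalent.

- (a) $\psi$ is periodically realizable.
- (b) $\psi$ has a cyclic covering.
- (c) For some $p<2^{|Q|}$, a controller with at most $p|Q|$ states serves all positive multiples of $p$.
- (d) For some $N$ and infinitely many $m$, the specification $\Box\psi(m!)$ has a controller with at most $N$ states.

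*Proof.* Proposition 1 gives (b)⇒(c), and (c)⇒(d) is immediate. Under (d), a single machine serves infinitely many factorials. By Lemma 1 it serves all multiples of some number, which gives (a).

For (a)⇒(b), let $f$ serve all positive multiples of $n_0$. Put $K=2^{|Q|}$, and choose a multiple $L$ of $n_0$ with $L\ge K+c+n_0$. Let $D=A^L$. Colour each $x\in D^*$ by the behaviour of $f$ during the next $L$ steps, that is, by the map $v\mapsto f(xv)$ on words $v\in A^+$ of length at most $L$. There are finitely many colours. Take $g,t,h$ from Lemma 3.

The behaviour $g$ turns each $d\in D$ into a trace of length $L$. For $0\le i<K$, let $W_i$ be the set of windows that start at position $i$ of these traces. Each $W_i$ is nonempty. For $i<K-1$, condition (C1) holds between $W_i$ and $W_{i+1}$, because the input at position $i+c+1$ can be changed without affecting earlier outputs.

For (C2), take windows $v_0,\dots,v_k\in W_i$, produced by $d_0,\dots,d_k$. Feed $f$ the word that Lemma 3 provides for these letters, continued arbitrarily. In the resulting trace, $v_j$ starts at time $(t+jh)L+i$. Since $f$ serves $hL$, equation (1) gives $(v_0,\dots,v_k)\in R$.

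There are only $K-1$ nonempty subsets of $Q$, so $W_i=W_{i'}$ for some $i<i'<K$. Then $W_i,\dots,W_{i'-1}$ is a cyclic covering. ∎

In particular, a formula without a cyclic covering has no family of controllers of size bounded in $n$, whatever synthesis method is used.

**Theorem 2.** Let $k\le1$ or $c=0$. Then uniform realizability, eventual realizability, and the existence of a cyclic covering of length $1$ are equivalent. If $c=0$, they are also equivalent to periodic realizability, and a memoryless controller suffices.

*Proof.* A covering of length $1$ gives uniform realizability by Proposition 1. For $c=0$, the rest follows from Theorem 1 and Proposition 2.

Let $k\le1$, and let $f$ serve all $n\ge n_0$. Repeat the preceding construction, and let $W$ be the union of the sets in the resulting covering. Then $W$ satisfies (C1) with itself. For $k=0$ it plainly satisfies (C2).

For $k=1$, take $v_0\in W_i$ and $v_1\in W_{i'}$, with $i,i'<K$. Lemma 3 gives a trace of $f$ in which $v_1$ starts $hL+i'-i$ steps after $v_0$. This distance is at least $L-K\ge n_0$, so $(v_0,v_1)\in R$. ∎

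### 6.2 Complexity

**Theorem 3.** Periodic realizability of delay formulas is EXPSPACE-complete, and hardness holds for $k=c=1$. For formulas with $k\le1$ or $c=0$, uniform realizability is NEXPTIME-complete, and hardness holds for $k=1$, $c=0$.

*Proof.* Since constants are unary, $|Q|^{k+1}$ is at most exponential in the input size. So (C1) and (C2) can be checked for given sets in exponential time. A covering of length $1$ can be guessed outright. A general covering can be guessed one set at a time, remembering $W_0$, in exponential space. Theorems 1 and 2, with Savitch's theorem, give the upper bounds.

For the lower bounds, write $v^{(i)}$ for the value of $v$ at offset $i$.

*EXPSPACE.* Given an instance of (T4), let the environment choose an $m$-bit column number $x$ and let the system choose a tile $\theta$. Let $\psi(n)$ be the conjunction of
$$\begin{gathered}
x=0\to\theta\in\Theta_l,\qquad x=2^m-1\to\theta\in\Theta_r,\qquad x^{(1)}=x\to(\theta,\theta^{(1)})\in V,\\
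x^{(n)}=x\to\theta^{(n)}=\theta,\qquad x^{(n)}=x+1\to(\theta,\theta^{(n)})\in H.
\end{gathered}$$
This formula has polynomial size. If the corridor has a tiling, it has one, $T$, with some vertical period $p$. Answering $x$ at time $t$ with $T(x,t)$ serves all multiples of $p$.

Conversely, take a cyclic covering. By two applications of (C1), every column $x$ occurs in the first letter of some window of $W_i$. By (C2) the accompanying tile is unique; call it $T(x,i)$. Condition (C2) also gives the horizontal and boundary constraints. Now take a window of $W_i$ with input $x$ in both letters. Its second letter begins a window of $W_{i+1}$, so its tiles are $T(x,i)$ and $T(x,i+1)$. By (C2) they are in $V$. Hence $T$ tiles the corridor.

*NEXPTIME.* Given an instance of (T3), let the environment name a cell of the square and let the system answer with a tile. Require $\theta_0$ at cell $(0,0)$. If the cell named $n$ steps later is the right or upper neighbour, require the two answers to be in $H$ or $V$ respectively. Here $k=1$ and $c=0$. The memoryless controllers that serve all $n$ are exactly the required tilings, and Theorem 2 applies. ∎

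### 6.3 Soundness of the Tiling Rules

Fix an assignment of the variables of Section 4 at all times in $\mathbb Z$. Assume that it obeys the local rules, and that it obeys the progression rules for all steps at least $n_0$. We show that its digits resemble those of Proposition 3.

**Definition 3.** An integer $o$ is a *$J$-origin* for $q$ if $\kappa_q(o)=0$ and there are $\lambda_0,\dots,\lambda_J\equiv1\pmod q$ such that
$$\chi_q(o+q^is)=\lambda_is\bmod q^2\qquad\text{for all }i\le J\text{ and all }s\text{ with }q\nmid s.$$

By (L1), a $0$-origin exists. Adding a multiple of $q^{J+2}$ to a $J$-origin gives a $J$-origin with the same $\lambda_i$.

**Lemma 4.** Let $o$ be a $J$-origin for $q$. For $q\nmid s$, put $F(s)=\chi_q(o+q^{J+1}s)$.

1. If $F$ takes the value $*$, then $\ell_q(o+q^Jr)$ holds for all but finitely many $r$ with $q\nmid r$.
2. Otherwise there is a $(J+1)$-origin for $q$.

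*Proof.* For $r$ and $s$ not divisible by $q$, consider the progression
$$o+q^Jr,\qquad o+q^{J+1}s,\qquad o+q^J(2qs-r). \tag{2}$$
Its digits are $u_1=\lambda_Jr$, $u_2=F(s)$ and $u_3=\lambda_J(2qs-r)$. The sum $u_1+u_3=2qs\lambda_J$ is divisible by $q$ but not by $q^2$. For fixed $s$, the step is at least $n_0$ for all but finitely many $r$. So item 1 follows from (P2).

For item 2, all values of $F$ are units. We proceed in three steps.

*Step 1: $F(s)\equiv s\pmod q$.* There are at least four nonzero residues modulo $q$. So we can choose a large $r$ with $q\nmid r$ and $\lambda_Jr\not\equiv\pm2F(s)\pmod q$. Apply (P1) and Lemma 2(2) to (2). This gives $2qs\lambda_J\equiv2qF(s)\pmod{q^2}$, and the claim follows.

*Step 2: if none of $s-h$, $s$, $s+h$ is divisible by $q$, where $h\ge1$, then*
$$F(s-h)+F(s+h)\equiv2F(s)\pmod{q^2}. \tag{3}$$
For $h\ge n_0$, this follows from Step 1, (P1) and Lemma 2(1). For smaller $h$, take a positive multiple $E\ge n_0$ of $q$. The case already proved gives
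$$F(s\pm h)\equiv2F(s\pm(h+E))-F(s\pm(h+2E)).$$
Add these two congruences, and use (3) for $h+E$ and $h+2E$. The right side becomes $4F(s)-2F(s)$, as required.

*Step 3: $F$ is affine modulo $q^2$.* By (3) with $h=1$, it is affine on each run of $q-1\ge4$ consecutive nonmultiples of $q$. Let $m$ be a multiple of $q$, and apply (3) to $m-3,m-1,m+1$ and to $m-1,m+1,m+3$. The affine function of the run to the left of $m$ then agrees with $F$ at $m+1$ and $m+3$. Since $2$ is invertible modulo $q^2$, the two adjacent runs have the same affine function.

Thus $F(s)=\lambda s+\mu$. By Step 1, $\lambda\equiv1$ and $\mu\equiv0\pmod q$. Choose a multiple $s_0$ of $q$ with $\lambda s_0+\mu\equiv0\pmod{q^2}$, and put $o'=o+q^{J+1}s_0$. Then $o'\equiv o\pmod{q^{J+2}}$, so $o'$ is a $J$-origin. Moreover $\chi_q(o'+q^{J+1}s)=F(s+s_0)=\lambda s$ whenever $q\nmid s$. So $o'$ is a $(J+1)$-origin. ∎

**Lemma 5.** If the assignment has period $P\ge1$, then there is no $J$-origin for $q$ with $J\ge\nu_q(P)$.

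*Proof.* Suppose that $o$ is one, and write $P=q^iP'$ with $q\nmid P'$. Choose $s$ so that $q$ divides neither $s$ nor $s+P'$. The digits at $o+q^is$ and $o+q^is+P$ differ by the unit $\lambda_iP'$, a contradiction. ∎

**Lemma 6.** Suppose that there are an $I$-origin for $5$ and a $J$-origin for $7$. Then $[0,I]\times[0,J]$ has a tiling with $T(0,0)=\theta_0$. If $I$ and $J$ are both maximal, it has one that also satisfies $T(I,J)=\theta_1$.

*Proof.* By the Chinese remainder theorem, one integer $o$ is both origins. Let its multipliers be $\lambda_i$ for $5$ and $\lambda'_j$ for $7$. Put $M=5^{I+2}7^{J+2}$. For $i\le I$ and $j\le J$, choose times
$$x_{i,j}\equiv o+5^i7^j\pmod M$$
that are pairwise at least $n_0$ apart, and set $T(i,j)=\theta(x_{i,j})$. Both clocks equal $1$ at $x_{0,0}$, so $T(0,0)=\theta_0$.

Let $m=5^i7^j$. For $i<I$, the progression that begins with $x_{i,j},x_{i+1,j}$ is congruent to $o+m,\ o+5m,\ o+9m$ modulo $M$. Its digits are
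$$7^j(\lambda_i,\ \lambda_{i+1},\ 9\lambda_i)\ \text{ for }q=5,\qquad 5^i\lambda'_j\,(1,5,9)\ \text{ for }q=7.$$
So it is 5-rising and 7-level, and (P3) gives $(T(i,j),T(i+1,j))\in H$.

For $j<J$, the progression that begins with $x_{i,j},x_{i,j+1}$ is congruent to $o+m,\ o+7m,\ o+13m$. Its digits are
$$7^j\lambda_i\,(1,7,13)\ \text{ for }q=5,\qquad 5^i(\lambda'_j,\ \lambda'_{j+1},\ 13\lambda'_j)\ \text{ for }q=7.$$
So it is 5-level and 7-rising, and (P3) gives $(T(i,j),T(i,j+1))\in V$.

If $I$ and $J$ are maximal, then Lemma 4(1) applies to $o$ for both primes. Choose $x_{I,J}$ outside the finitely many exceptions. Both flags hold there, and (L2) gives $T(I,J)=\theta_1$. ∎

**Theorem 4.** For delay formulas:

- (a) Uniform realizability is $\Pi^0_1$-complete.
- (b) Uniform realizability by a finite-state controller is $\Sigma^0_1$-complete.
- (c) There is a uniformly realizable formula for which no finite-state controller serves all large $n$.

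The lower bounds in (a) and (b) also hold for eventual realizability. The lower bounds and (c) hold already for formulas that have no environment variables, inspect only the offsets $0,1,n,2n$, and have every instance realizable.

*Proof.* By König's lemma, a uniform controller exists iff for every $N$ some controller violates no instance within the first $N$ positions. This condition is $\Pi^0_1$. Membership in (b) follows from Lemma 1 by enumerating machines.

For the lower bounds, take a trace that satisfies $\Box\tau(n)$, or $\Box\tau_\infty(n)$, for all $n\ge n_0$. Any two-sided limit of its shifts is an assignment on $\mathbb Z$ of the kind fixed above. If the trace is ultimately periodic, the limit is periodic.

(a) For $\tau_\infty$ the symbol $*$ does not occur. By Lemma 4 there are $J$-origins for all $J$ and both primes. By Lemma 6 and compactness, the tile system is a positive instance of (T1). Together with Proposition 3, this shows that (T1) is equivalent both to uniform and to eventual realizability of $\tau_\infty$.

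(b) For $\tau$ and an ultimately periodic trace, Lemma 5 shows that each prime has an origin of maximal level. By Lemma 6, the tile system is a positive instance of (T2). Proposition 3 gives the converse.

(c) Take $\tau_\infty$ for a single tile compatible with itself. It is uniformly realizable by Proposition 3. Every limit assignment has origins of all levels, so by Lemma 5 none is periodic.

Finally, to make every instance realizable, add system variables $b$ and $s$, and replace the formula $\eta\in\{\tau,\tau_\infty\}$ by
$$(b\leftrightarrow\bigcirc b)\wedge\big(b\to(s\leftrightarrow\neg\bigcirc^ns)\big)\wedge(\neg b\to\eta).$$
The value of $b$ is constant. By Example 2, setting it to true realizes any single instance, but never both $n$ and $2n$. So none of the properties above changes. ∎

Regarding valuations as colours gives a statement that does not mention temporal logic.

**Corollary 1.** Given a finite set $C$ and relations $E\subseteq C^2$ and $P\subseteq C^3$, it is $\Pi^0_1$-complete to decide whether there is a colouring $\sigma:\mathbb N\to C$ with
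$$(\sigma_t,\sigma_{t+1})\in E\quad\text{and}\quad(\sigma_t,\sigma_{t+n},\sigma_{t+2n})\in P\qquad\text{for all }t\ge0,\ n\ge1.$$
The existence of a periodic such colouring is $\Sigma^0_1$-complete.

By Theorems 2 and 3, both questions become decidable if the condition on adjacent pairs is dropped, or if the progressions have only two terms.

## 7 Conclusions

We have determined when the delay in a specification $\Box\psi$ can be withheld from the controller. If the delay is known to be sufficiently divisible, the answer is given by a cyclic covering, and infinite memory brings no advantage. If every delay must be served, coverings of length one settle the formulas of order one and the formulas of local depth zero. Beyond those two fragments the problem is undecidable.

A cyclic covering does not mention the delay, so it can be used to close a realizability proof for any multiple of its length without unfolding. Combining such a step with the tableau rules of [10] is a natural continuation. We leave open whether one can decide that the sizes of the smallest controllers are bounded over all $n$ when each $n$ may use its own controller. Theorem 1 decides this along the factorials, and together with Theorem 2 it decides the full question for local depth zero.
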